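# The Price of Staleness in Heterogeneous Linear Quadratic Regulator Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many similar systems are needed to learn their optimal common LQR controller when each system has little data and acts on stale information. Let $n$ be the dimension, $\delta$ the heterogeneity level and $\epsilon\ge 1/\mathrm{poly}(n)$ the relative accuracy, and put $k=\log(1/\epsilon)/\log(1/\delta)$. A run of $N$ iterations with staleness $\tau$ allows $r=\lceil N/\tau\rceil$ rounds of interaction. If each system supplies between $\mathrm{polylog}(n)$ and $n^{1-\Omega(1)}$ transitions, the required number of systems is $n^{\Theta(k^{1/r})}$, up to a fixed polynomial factor. The lower bound holds for every algorithm, model-based or model-free, even if noiseless trajectories are shared. The upper bound is attained by a model-free method that only applies stabilizing controllers. Consequently, polynomially many systems need exactly $\Theta(\tau\log k)$ iterations. At fixed heterogeneity this is $\Theta(\tau\log\log(1/\epsilon))$, and any bounded number of rounds requires superpolynomially many systems.

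## I. Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem without a model [2], [3], but may need more data than one system can provide. Distributed design addresses this by pooling small contributions from a fleet of similar systems [4]. Under low heterogeneity, PG converges to the controller that minimizes the average cost of the fleet [5], [6].

In a large fleet, experiments are often run with controllers that the server has already replaced. Toso, Wang and Anderson [1] initiated the study of this effect for heterogeneous LQR. For staleness at most $\tau$, they bound the number of iterations of an asynchronous PG method by $\mathcal O(\tau^{3/2}\log(1/\epsilon))$, up to a heterogeneity bias. They ask how staleness and heterogeneity interact, and propose looking for aggregation rules that suffer less from staleness than averaging does.

One might expect a good rule to remove the effect of staleness entirely. A transition of a linear system describes the same matrices whichever controller generated it. If the systems are identical, the server can fit a model to arbitrarily old data and solve a Riccati equation. Lower bounds for delayed gradient oracles do not exclude such a strategy. This leads to three questions. Does stale data contain less information about the optimal common controller than fresh data? Can a larger fleet compensate? What is the best dependence on staleness over all ways of collecting and aggregating data?

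### A. Contributions

We answer these questions when heterogeneity is low and no system has enough data to identify itself.

- **A limit for all algorithms.** Suppose that each system provides $H$ transitions. With $r$ rounds, no algorithm can guarantee accuracy $\epsilon$ even on fleets of size $n^{-2}(n/(kH))^{\Omega(k^{1/r})}$ (Theorem 2). The hard systems are stable and noiseless, and have $B=Q=R=I$.

- **A matching aggregation rule.** The server can combine scalar rollout costs into a local polynomial model of the average cost. This reaches accuracy $\epsilon$ in $r$ rounds with $(n\log(n/\epsilon))^{\mathcal O(k^{1/r})}/\epsilon$ systems. Every controller applied stabilizes the whole fleet (Theorem 1).

- **The optimal dependence on staleness.** The two bounds determine the exponent of the fleet size up to a constant factor (Corollary 1). For polynomially large fleets, the optimal number of iterations is $\Theta(\tau\log k)$ (Corollary 2).

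To our knowledge, this is the first proof that staleness has an information-theoretic cost in LQR design.

### B. Related Work

**Distributed LQR design:** The guarantees in [1], [4] compare a common controller with each system's own optimum, and therefore contain a heterogeneity term. Fujinami et al. [5] and Lee and Matni [6] prove convergence to the optimal common controller with synchronous gradients. Their linear rates give $\mathcal O(\log(1/\epsilon))$ rounds. For a single model, one batch of data suffices [7], even when it consists of short trajectories [8]. Theorem 2 shows that this fails for heterogeneous fleets of polynomial size.

**Delays and limited adaptivity:** Lower bounds for delayed and asynchronous optimization [9]–[11] concern gradient oracles. They do not apply to a learner that observes transitions. Doubly logarithmic complexities are known for second-order optimization [12] and batched bandits [13].

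**Techniques:** Our algorithm combines the local convergence of tensor methods [14] with kernel estimates of derivatives in the style of [15]. The lower bound has the layered structure of pointer chasing [16]. Hiding a group element in a product of random factors goes back to Kilian [17], and the resistance of such products to partial observation is studied in [18], [19]. We prove a version for matrix–vector queries by the Fourier method of [20], and show that the optimality conditions of an LQR fleet can encode a chain of such products.

### C. Notation

We write $[M]=\{1,\dots,M\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The symbol $\|\cdot\|$ denotes the spectral norm and the norm it induces on linear maps between matrices. Balls are closed and taken in this norm. The constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on the parameter $L$ below.

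## II. Problem Formulation

Consider $M$ systems
$$x^{(i)}_{t+1}=A^{(i)}x^{(i)}_t+B^{(i)}u^{(i)}_t,\qquad i\in[M],$$
with $n_x$ states and $n_u$ inputs, and let $n=\max\{n_x,n_u\}$. The cost of the feedback $u_t=-Kx_t$ on system $i$ is
$$\mathcal J^{(i)}(K)=\mathbb E\sum_{t\ge0}x_t^\top\big(Q^{(i)}+K^\top R^{(i)}K\big)x_t,\qquad x_0\sim\mathcal N(0,I).$$
It is infinite if $K$ is not stabilizing. As in [1], the objective is $\bar{\mathcal J}=\frac1M\sum_i\mathcal J^{(i)}$. We call $K$ **$\epsilon$-optimal** if $\bar{\mathcal J}(K)\le(1+\epsilon)\inf\bar{\mathcal J}$.

For one system and a stabilizing $K$, let $F_K=A-BK$ and
$$P_K=\sum_{t\ge0}(F_K^\top)^t(Q+K^\top RK)F_K^t,\qquad \Sigma_K=\sum_{t\ge0}F_K^t(F_K^\top)^t,\qquad E_K=RK-B^\top P_KF_K .$$
Then $\mathcal J(K)=\operatorname{tr}P_K$ and $\nabla\mathcal J(K)=2E_K\Sigma_K$. If $K'=K+D$ is also stabilizing, the cost difference identity of [2] reads
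$$\mathcal J(K')-\mathcal J(K)=2\operatorname{tr}(E_K\Sigma_{K'}D^\top)+\operatorname{tr}\big((R+B^\top P_KB)D\Sigma_{K'}D^\top\big).\tag{1}$$

Fix $L\ge2$.

**Assumption 1 (Bounded heterogeneity).** The matrices $A^{(i)},B^{(i)},Q^{(i)},R^{(i)}$ have norm at most $L$, and $Q^{(i)},R^{(i)}\succeq I/L$. Corresponding matrices of any two systems differ by at most $\delta$ in norm.

**Assumption 2 (Initial controller).** A known $K_0$ stabilizes all systems and satisfies $\|K_0\|\le L$, $\|P^{(i)}_{K_0}\|\le L$ and $\|\nabla\mathcal J^{(i)}(K_0)\|\le L\delta$ for all $i$.

Such a $K_0$ is $\mathcal O(\delta^2)$-optimal, which is the order of the heterogeneity term in [1]. Providing it only strengthens our lower bound, and Proposition 1 computes it in one extra round. We therefore take $0<\epsilon\le\delta^2$ and define
$$k=\frac{\log(1/\epsilon)}{\log(1/\delta)}\ \ge 2 .$$

**Definition 1 (Protocol).** An *experiment* on a system chooses any pair $(x,u)$ and observes the next state and the stage cost exactly. A protocol with $N$ iterations, staleness $\tau\ge1$ and budget $H\ge1$ obeys the following rules.

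1. Each system performs at most $H$ experiments in total, and any number of them in one iteration.
2. An experiment in iteration $\nu$ may depend on a shared random seed, on all earlier observations of the same system, and on observations made by other systems up to iteration $\nu-\tau$.
3. The output is any measurable function of the seed and all observations.

The case $\tau=1$ is synchronous. A rollout of length $T$ counts as $T$ experiments, so the definition covers rollout-based PG, system identification and nonlinear exploration. It does not include an exact infinite-horizon cost oracle, since we are measuring data. Computation and message sizes are unrestricted.

Divide the iterations into
$$r=\lceil N/\tau\rceil$$
consecutive *rounds* of length at most $\tau$. During a round, no system can use what another system observes in that round. Conversely, any $r$-round scheme can be executed in iterations $1,\tau+1,\dots,(r-1)\tau+1$.

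## III. Higher-Order Policy Gradient Algorithm

An averaged gradient describes the cost only near the controller at which it was measured. Algorithm 1 estimates a Taylor polynomial of degree $q$, which remains accurate after the controller has moved.

Let $\mathcal A$ be the set of multi-indices $\alpha$ on the entries of an $n_u\times n_x$ matrix with $1\le|\alpha|\le q$. Write $D^\alpha$ for the corresponding monomial and $\mathbf e_a$ for the matrix unit at entry $a$.

Let $\xi$ be the cosine of a uniform angle. Let $\mathsf T_m$ be the Chebyshev polynomials, and let $c_{m,l}$ be the coefficient of $\xi^l$ in $\mathsf T_m$. For a horizon $T$ and $l\ge1$, define $\omega_l=2\sum_{m=1}^{2T}c_{m,l}\mathsf T_m$. Orthogonality of the $\mathsf T_m$ and the bound $|c_{m,l}|\le m^l$ give
$$\mathbb E[\omega_l(\xi)\xi^m]=\mathbb 1\{m=l\}\quad(0\le m\le2T),\qquad|\omega_l(\xi)|\le(8T^2)^l.\tag{2}$$

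> **Algorithm 1: Polynomial aggregation**
>
> **Input:** $K_0$, rounds $r$, degree $q$, horizon $T$, probing radius $\varrho$, radii $\eta_j$.
>
> **For** $j=0,\dots,r-1$:
>
> 1. The server broadcasts $K_j$.
> 2. Independently, each system $i$ draws $\alpha=\alpha^{(i)}$ uniformly from $\mathcal A$, and independent copies $\xi_a$ of $\xi$ for $a\in\operatorname{supp}\alpha$.
> 3. It applies $K_j+(\varrho/q)\sum_a\xi_a\mathbf e_a$ for $T$ steps from $x_0\sim\mathcal N(0,I)$ and records the total cost $y_i$.
> 4. It reports $\alpha^{(i)}$ and $z_i=y_i\prod_{a\in\operatorname{supp}\alpha}(q/\varrho)^{\alpha_a}\omega_{\alpha_a}(\xi_a)$.
> 5. The server forms $f_j(D)=\frac{|\mathcal A|}{M}\sum_i z_iD^{\alpha^{(i)}}$ and sets $K_{j+1}=K_j+\arg\min_{\|D\|\le2\eta_j}f_j(D)$.
>
> **Output:** $K_r$.

The analysis uses three properties of the LQR cost, proved in Appendix B. Their constants do not depend on the dimension.

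**Lemma 1 (Analyticity).** Let $(A,B,Q,R,K)$ be real matrices of norm at most $L$, with $Q,R\succeq I/L$, $K$ stabilizing and $\|P_K\|\le L$. There are $\varrho,\zeta\in(0,1)$, depending only on $L$, with the following property. On the complex tuples whose components lie within $4\varrho$ of the given ones, $\|F^t\|\le L\zeta^t$ for all $t$. On the same set, $P$, $\Sigma$, $E$ and $2E\Sigma$ are holomorphic, and they and their first two derivatives are bounded by $C$.

**Lemma 2 (Global quadratic growth).** Let $K$ be stabilizing and let $g=\sum_{t\ge0}\|F_K^t\|$. If $8g^2\|B\|\|E_K\|\le\sigma_{\min}(R)$, then for every $D$,
$$\mathcal J(K+D)\ge\mathcal J(K)+\langle\nabla\mathcal J(K),D\rangle+\tfrac12\sigma_{\min}(R)\|D\|_F^2 .$$

Define the linear map $\mathcal W(D)=2\big(R^{(1)}+B^{(1)\top}P^{(1)}_{K_0}B^{(1)}\big)D\,\Sigma^{(1)}_{K_0}$.

**Lemma 3 (The common optimum).** Let Assumptions 1–2 hold with $\delta$ sufficiently small in terms of $L$. Then $\bar{\mathcal J}$ has a unique global minimizer $\bar K^\star$, and $\|\bar K^\star-K_0\|\le L^2\delta\le\sqrt\delta$. Whenever $\|K-K_0\|\le4\sqrt\delta$,
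$$\|\nabla^2\bar{\mathcal J}(K)-\mathcal W\|\le\frac1{2L},\qquad\bar{\mathcal J}(K)\le\big(1+C\|K-\bar K^\star\|^2\big)\bar{\mathcal J}(\bar K^\star).$$

## IV. Convergence, Stability and Fundamental Limits

### A. Convergence and stability guarantees

**Theorem 1 (Upper bound).** There are $\delta_0\le1/100$ and $C$, depending only on $L$, with the following property. Let Assumptions 1–2 hold with $\delta\le\delta_0$, and suppose that
$$H\ge C\log^2(n/\epsilon),\qquad M\ge\frac1\epsilon\big(n\log(n/\epsilon)\big)^{Ck^{1/r}} .$$
Then Algorithm 1, with the parameters of Appendix C, uses at most $r$ rounds and returns an $\epsilon$-optimal controller with probability at least $0.9$. On the same event, all problems in step 5 are strongly convex. On every sample path, each controller applied stabilizes all $M$ systems.

The fleet is arbitrary, and need not be sampled from a distribution. If states are observed, Assumption 2 can be dropped at the cost of one round.

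**Proposition 1 (Initialization).** Let Assumption 1 hold with $\delta$ sufficiently small in terms of $L$. Suppose that system 1 has an optimal gain $K_1^\star$ with $\|K^\star_1\|,\|P^{(1)}_{K_1^\star}\|\le L$. If $M\ge Cn^4/\delta^2$, one round with one experiment per system yields, with probability $0.99$, a controller satisfying Assumption 2 with $L$ replaced by a constant that depends only on $L$.

### B. A lower bound for all protocols

**Theorem 2 (Lower bound).** Let $\delta\le1/100$, $\epsilon\le\delta^2$ and $n_x=n_u=n$. Suppose that
$$\frac1\epsilon\ \le\ M\ \le\ \frac1{n^2}\Big(\frac n{kH}\Big)^{k^{1/r}/400},\qquad r=\lceil N/\tau\rceil .\tag{3}$$
For every protocol with $N$ iterations, staleness $\tau$ and budget $H$, there is a fleet of $M$ systems with
$$B^{(i)}=Q^{(i)}=R^{(i)}=I,\qquad\|A^{(i)}\|\le\delta/2,$$
on which the output is $\epsilon$-optimal with probability at most $1/4$.

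These fleets satisfy Assumptions 1–2 with $L=2$ and $K_0=0$. The difficulty is therefore not caused by noise, instability or poor controllability.

### C. The price of staleness

Fix $L$, $a>0$ and $\gamma\in(0,1)$. In this subsection, constants may also depend on $a$ and $\gamma$. Let $n_x=n_u=n$ be large, and let
$$\delta\le\delta_0,\qquad n^{-a}\le\epsilon\le\delta^2,\qquad C\log^2(n/\epsilon)\le H\le n^{1-\gamma}.\tag{4}$$
Call the problem *solvable* if some protocol is $\epsilon$-optimal with probability at least $2/3$ on every fleet satisfying Assumptions 1–2. Let $M^\star$ be the least positive integer such that it is solvable for all $M\ge M^\star$.

**Corollary 1 (Fleet size).** Under (4),
$$n^{\,c\,k^{1/\lceil N/\tau\rceil}-C}\ \le\ M^\star\ \le\ n^{\,C\,k^{1/\lceil N/\tau\rceil}} .$$

**Corollary 2 (Iteration complexity).** Assume (4) and let $M=\lceil n^b\rceil$ for a sufficiently large constant $b$. For all $k$ above a constant, the least $N$ for which the problem is solvable is
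$$N=\Theta\Big(\tau\,\log\frac{\log(1/\epsilon)}{\log(1/\delta)}\Big).$$
Here the constants may also depend on $b$.

For example, fix $\delta$ and take $\epsilon=1/n$. One batch of data requires $n^{\Theta(\log n)}$ systems, however the experiments are designed. Two rounds require $n^{\Theta(\sqrt{\log n})}$ systems. Polynomially many systems suffice once the number of rounds is of order $\log\log n$, and not before.

The superpolynomial cost needs both heterogeneity and scarce local data. If $\delta=0$, one round of pooled experiments identifies the common model. If the costs are known and $H\ge2n$, each system identifies itself in one round.

### D. Proof sketch

For Theorem 1, a polynomial of degree $q$ has $n^{\mathcal O(q)}$ coefficients, and minimizing it reduces a controller error $\eta$ to $\eta^{\Omega(q)}$. Repeating this $r$ times reaches $\epsilon=\delta^k$ when $q$ is of order $k^{1/r}$.

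For Theorem 2, we place unknown rotations, called *keys*, in blocks of the optimal gain. They are arranged in levels $0,\dots,r$, with $p$ keys per level. The dynamics of a level-$\ell$ system consist of random rotations. Their product is correlated with a level-$\ell$ key once the keys of level $\ell-1$ are inserted between the factors. A feedback gain that contains those earlier keys performs exactly this insertion. The LQR cost then rewards a block of size about $\delta^{p^\ell}$ along the new key.

A system that does not yet know the earlier keys probes its rotations in the wrong directions. Its observations remain almost useless after those keys become known, unless there are $(n/H)^{\Omega(p)}$ such systems. Each round therefore reveals at most one level, and level $r$ stays hidden.

## V. Conclusions and Future Work

In a heterogeneous fleet with scarce local data, stale experiments carry less information than fresh ones. A larger fleet compensates at the rate $n^{\Theta(k^{1/r})}$, and polynomial aggregation attains this rate. The results are asymptotic in the dimension, and we have not optimized the constants in the exponent. It remains open to find the sharp constant, to describe the transition as $H$ approaches $n$, and to treat large heterogeneity.

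## References

[1] L. F. Toso, H. Wang, and J. Anderson, "Asynchronous heterogeneous linear quadratic regulator design," arXiv:2404.09061, 2024.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[3] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, and M. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *AISTATS*, 2019.

[4] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

[5] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," *IEEE CDC*, 2025.

[6] J. Lee and N. Matni, "Globally convergent federated LQR for heterogeneous dynamics," arXiv:2612.31165, 2026.

[7] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

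[8] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193, 2022.

[9] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

[10] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[11] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[12] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, 2019.

[13] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, 2016.

[14] N. Doikov and Y. Nesterov, "Local convergence of tensor methods," *Math. Program.*, 2022.

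[15] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, 1990.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[17] J. Kilian, "Founding cryptography on oblivious transfer," *STOC*, 1988.

[18] E. Miles and E. Viola, "Shielding circuits with groups," *STOC*, 2013.

[19] W. T. Gowers and E. Viola, "Interleaved group products," arXiv:1804.09787, 2018.

[20] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete*, 1981.

[21] S. Gelbart, "A theory of Stiefel harmonics," *Trans. Amer. Math. Soc.*, 1974.

## Appendix

Section A contains two auxiliary lemmas. Section B proves the LQR lemmas, Sections C and D prove the upper and lower bounds, and Section E derives the corollaries.

### A. Auxiliary Lemmas

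**Lemma 4.** Let $f$ be smooth on a ball $\mathcal B$, with $\|\nabla^2f-\mathcal W\|\le1/L$ there. Then $f$ is strongly convex on $\mathcal B$. If $\mathcal B$ contains the ball of radius $L\|\nabla f(D_0)\|$ around $D_0$, then the minimizer of $f$ over $\mathcal B$ is a stationary point and lies in that ball.

*Proof.* In the Frobenius inner product, $\mathcal W$ is self-adjoint with eigenvalues at least $2/L$. The map $\nabla^2f-\mathcal W$ is also self-adjoint, and its eigenvalues are bounded in modulus by any induced norm. Hence $\nabla^2f\succeq I/L$.

Since $\|\mathcal W^{-1}\|\le L/2$, the map $D\mapsto D-\mathcal W^{-1}\nabla f(D)$ is $\frac12$-Lipschitz and moves $D_0$ by at most $\frac L2\|\nabla f(D_0)\|$. It therefore maps the smaller ball into itself and has a fixed point there. ∎

The next lemma uses a classical branching rule [21]. The irreducible representations $\pi_\lambda$ of $SO(2s+1)$ are indexed by partitions $\lambda$ with at most $s$ parts. For $H\le s$, let $m_\lambda(H)$ be the dimension of the subspace fixed by $SO(2s+1-H)$. It is zero if $\lambda$ has more than $H$ parts. Otherwise it is the dimension of the $GL(H)$ representation of highest weight $\lambda$:
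$$m_\lambda(H)=\prod_{1\le a<b\le H}\Big(1+\frac{\lambda_a-\lambda_b}{b-a}\Big).\tag{5}$$

**Lemma 5 (Interleaved rotations).** Let $d=2s+1$, $1\le H\le s$ and $p\ge3$, and suppose that
$$\chi:=6H^3(H/s)^{p-2}\le1 .$$
Let $\varphi$ be a smooth conjugation-invariant probability density on $SO(d)$, and fix $S\in SO(d)$. Let $O_1,\dots,O_p$ be independent, each uniform among the rotations with a prescribed action on a subspace of dimension at most $H$. Define
$$\Lambda(G_1,\dots,G_p)=\mathbb E_O\,\varphi(SO_pG_p\cdots O_1G_1).$$
If $G_1,\dots,G_p$ are independent Haar rotations, then $\mathbb E(\Lambda-1)^2\le\chi$.

*Proof.* Write $d_\lambda=\dim\pi_\lambda$ and $m_\lambda=m_\lambda(H)$. The expansion $\varphi=\sum_\lambda d_\lambda\varphi_\lambda\operatorname{tr}\pi_\lambda$ converges uniformly, with $|\varphi_\lambda|\le1$ and constant term $1$.

Each $O_j$ is uniform on a coset of the pointwise stabilizer of its subspace. Thus $\mathbb E\pi_\lambda(O_j)$ is a unitary matrix times an orthogonal projection of rank at most $m_\lambda$, and $\|\mathbb E\pi_\lambda(O_j)\|_F^2\le m_\lambda$.

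For a Haar rotation $G$, Schur orthogonality gives
$$\mathbb E|\operatorname{tr}(Y\pi_\lambda(G))|^2=\frac{\|Y\|_F^2}{d_\lambda},\qquad\mathbb E\|Y\pi_\lambda(G)Z\|_F^2=\frac{\|Y\|_F^2\|Z\|_F^2}{d_\lambda}.$$
Terms with different $\lambda$ are orthogonal as functions of $G_1$. Integrating over $G_1,\dots,G_p$ in turn yields
$$\mathbb E(\Lambda-1)^2\le\sum_{\lambda\ne0}m_\lambda^2\,(m_\lambda/d_\lambda)^{p-2}.\tag{6}$$

Let $\lambda$ have at most $H$ parts. From (5) and $d_\lambda\ge m_\lambda(s)$,
$$m_\lambda\le\prod_{a=1}^H\prod_{t=1}^{H-1}\Big(1+\frac{\lambda_a}t\Big),\qquad\frac{d_\lambda}{m_\lambda}\ge\prod_{a=1}^H\prod_{t=H}^{s-1}\Big(1+\frac{\lambda_a}t\Big).$$
For $l\ge1$, the function $y\mapsto\log(1+l(e^y-1))$ is concave on $[0,\infty)$ and vanishes at zero. Hence $\log(1+l/t)/\log(1+1/t)$ is nondecreasing in $t$. Let $h(l)$ be its value at $t=H$, and put $h(0)=0$. Comparison with $t=1$ gives $h(l)\ge\log_2(1+l)$.

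Comparing each factor above with $(1+1/t)^{h(\lambda_a)}$ and telescoping, we obtain
$$m_\lambda\le H^{\sum_ah(\lambda_a)},\qquad d_\lambda/m_\lambda\ge(s/H)^{\sum_ah(\lambda_a)}.$$
Put $\beta=H^2(H/s)^{p-2}=\chi/(6H)\le1/4$. Then
$$\sum_{l\ge1}\beta^{h(l)}\le\sum_{j\ge2}\beta^{\log_2j}\le\beta\sum_{j\ge2}(2/j)^2\le3\beta .$$
The right side of (6) is therefore at most $(1+3\beta)^H-1\le e^{\chi/2}-1\le\chi$. ∎

### B. Properties of the LQR Cost

**Proof of Lemma 1.** At the given tuple, $I/L\preceq P\preceq LI$ and $F^\top PF\preceq(1-L^{-2})P$. In the vector norm defined by this $P$, the matrix $F$ has norm at most $1-1/(2L^2)$.

For small $\varrho$, complex perturbations of size $8\varrho$ keep this norm below $\zeta=1-1/(4L^2)$. Returning to the Euclidean norm gives $\|F^t\|\le L\zeta^t$. The defining series, with transposes and no conjugation, then converge uniformly and are bounded by $C$. Cauchy's estimates bound the derivatives on the set of radius $4\varrho$. ∎

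**Proof of Lemma 2.** We may assume that $K'=K+D$ is stabilizing. Let $X=[I,F_K,F_K^2,\dots]$ and define $X'$ from $K'$ in the same way. Then $\Sigma_K=XX^\top$, $\|X\|\le g$ and $\|D\|_F\le\|DX'\|_F$.

The identity $F_{K'}^t-F_K^t=-\sum_{l<t}F_K^{t-1-l}BDF_{K'}^l$ and Young's convolution inequality give
$$\|X'-X\|_F\le g\|B\|\|DX'\|_F .$$
Since $\Sigma_{K'}-\Sigma_K=(X'-X)X'^\top+X(X'-X)^\top$ and $g\ge1$,
$$\big|\operatorname{tr}\big(E_K(\Sigma_{K'}-\Sigma_K)D^\top\big)\big|\le\|E_K\|\|X'-X\|_F\big(\|DX'\|_F+g\|D\|_F\big)\le2g^2\|B\|\|E_K\|\|DX'\|_F^2 .$$
Substituting in (1),
$$\mathcal J(K')-\mathcal J(K)-\langle\nabla\mathcal J(K),D\rangle\ge\big(\sigma_{\min}(R)-4g^2\|B\|\|E_K\|\big)\|DX'\|_F^2\ge\tfrac12\sigma_{\min}(R)\|D\|_F^2 .\qquad∎$$

**Proof of Lemma 3.** Differentiating in $K$ along $D$ gives
$$\dot P=\sum_t(F^\top)^t(D^\top E+E^\top D)F^t,\qquad\nabla^2\mathcal J[D]=2(R+B^\top PB)D\Sigma-2B^\top\dot PF\Sigma+2E\dot\Sigma .$$
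Because $\Sigma\succeq I$, Assumption 2 implies $\|E^{(i)}_{K_0}\|\le L\delta/2$. Lemma 1 and Assumption 1 now yield
$$\|\nabla^2\mathcal J^{(i)}(K)-\mathcal W\|\le C(\delta+\|K-K_0\|).$$
This proves the Hessian bound for small $\delta$.

Lemma 4 gives a stationary point $\bar K^\star$ of $\bar{\mathcal J}$ within $L^2\delta$ of $K_0$. There $\|E^{(i)}\|\le C\delta$, so Lemma 2 applies to every system. Averaging its conclusion shows that $\bar K^\star$ is the unique global minimizer.

Finally, $|\langle Y,D\rangle|\le n_x\|Y\|\|D\|$, so $\bar{\mathcal J}(K)-\bar{\mathcal J}(\bar K^\star)\le Cn_x\|K-\bar K^\star\|^2$. The last claim follows from $\bar{\mathcal J}(\bar K^\star)\ge n_x/L$. ∎

### C. Analysis of Algorithm 1

**Proof of Theorem 1.** We may assume $r\le\lceil\log_2k\rceil$, since discarding further rounds changes $k^{1/r}$ by at most a factor of two. Take $\varrho$ from Lemma 1 and set
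$$p=\lceil2k^{1/r}\rceil,\qquad q=2p,\qquad T=\lceil C_0\log(n/\epsilon)\rceil,\qquad\eta_j=\max\{\delta^{p^j/2},\,c_0\sqrt\epsilon\}.$$
Here $c_0\le1$ is chosen so that, by Lemma 3, every controller within $c_0\sqrt\epsilon$ of $\bar K^\star$ is $\epsilon$-optimal. The constant $C_0$ is fixed below.

For small $\delta_0$ we have $\eta_0=\sqrt\delta$ and $\eta_j^p\le\eta_{j+1}\le\eta_j$. Since $p^r\ge2k$, we also have $\eta_r=c_0\sqrt\epsilon$. Each system performs $rT\le C\log^2(n/\epsilon)$ experiments.

*Stability.* On every sample path,
$$\|K_j-K_0\|\le2\sum_{l<r}\eta_l\le4\sqrt\delta+2k\delta^{k/2}\le6\sqrt\delta\le\varrho .$$
The probing perturbations have norm at most $\varrho$. By Lemma 1, all controllers applied stabilize all systems.

*Accuracy of the model.* Condition on $K_j$. We claim that, with probability at least $1-1/(10r)$,
$$\|\nabla f_j(D)-\nabla\bar{\mathcal J}(K_j+D)\|\le\frac{\eta_{j+1}}{2L}\quad\text{for all complex }D\text{ with }\|D\|\le3\eta_j .\tag{7}$$
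Let $\bar{\mathcal J}_T$ be the average cost over $T$ steps. It is a polynomial in $K$ of degree at most $2T$. By (2), $\mathbb Ef_j$ is the Taylor polynomial of degree $q$ of $\bar{\mathcal J}_T$ at $K_j$, without its constant term. We may assume $3\eta_j\le\varrho/2$. There are three errors, and we bound each by $\eta_{j+1}/(6L)$.

First, by Lemma 1 and Cauchy's estimates, $\nabla\bar{\mathcal J}$ differs from its Taylor polynomial of degree $q-1$ by at most
$$C(3\eta_j/\varrho)^q=C(9\eta_j/\varrho^2)^p\,\eta_j^p .$$
This is small enough when $\delta_0$ is small.

Second, $|\bar{\mathcal J}-\bar{\mathcal J}_T|\le Cn\zeta^{2T}$ on the complex ball of radius $2\varrho$ around $K_j$. By Cauchy's estimates, the gradients of their Taylor polynomials differ by at most $Cn\zeta^{2T}$ for $\|D\|\le\varrho/2$. A large $C_0$ makes this at most $c_0\sqrt\epsilon/(6L)$.

Third, $0\le y_i\le C\|x_0\|^2$, so (2) gives $\mathbb E[z_i^2\mid\alpha^{(i)}]\le Cn^2(8T^2q/\varrho)^{2q}$. The reports are independent. Each coefficient of $f_j$ therefore has variance at most $C|\mathcal A|n^2(8T^2q/\varrho)^{2q}/M$. The gradient of each monomial has norm at most $q$ on the unit ball, so
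$$\mathbb E\sup_{\|D\|\le1}\|\nabla f_j(D)-\mathbb E\nabla f_j(D)\|\le\frac{Cqn|\mathcal A|^{3/2}(8T^2q/\varrho)^q}{\sqrt M}\le\frac{(nT)^{Cq}}{\sqrt M}.$$
We used $|\mathcal A|\le(n^2+1)^q$ and $q\le CT$. By Markov's inequality and the condition on $M$, this error is at most $c_0\sqrt\epsilon/(6L)$ with the required probability. This proves (7).

*Induction.* With probability at least $0.9$, (7) holds in every round. On this event we show that $\|K_j-\bar K^\star\|\le\eta_j$. The case $j=0$ is Lemma 3.

Assume the bound for $j$. For real $D$ with $\|D\|\le2\eta_j$, we have $\|K_j+D-K_0\|\le4\sqrt\delta$. Cauchy's estimate applied to (7) gives
$$\|\nabla^2f_j(D)-\nabla^2\bar{\mathcal J}(K_j+D)\|\le\frac1{2L},$$
and hence $\|\nabla^2f_j-\mathcal W\|\le1/L$ on this ball.

The point $D_0=\bar K^\star-K_j$ satisfies $\|D_0\|\le\eta_j$ and, by (7), $L\|\nabla f_j(D_0)\|\le\eta_{j+1}$. Lemma 4 shows that $f_j$ is strongly convex on the ball and that $\|K_{j+1}-\bar K^\star\|\le\eta_{j+1}$. Thus $K_r$ is $\epsilon$-optimal. ∎

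**Proof of Proposition 1.** Each system draws $z=(x,u)\sim\mathcal N(0,I)$ and observes the next state $x^+$ and the stage cost $y$. The matrices $x^+z^\top$ and $y(zz^\top-I)/2$ are unbiased estimates of $[A^{(i)}\ B^{(i)}]$ and $\operatorname{diag}(Q^{(i)},R^{(i)})$. Their expected squared Frobenius norms are at most $Cn^4$. With probability $0.99$, their averages define a model within $\delta$ of the fleet mean, and so within $2\delta$ of system 1.

Apply Lemma 1 at system 1 and $K_1^\star$, where the gradient vanishes. It shows that the estimated model, viewed as a fleet of one with initial controller $K_1^\star$, satisfies Assumptions 1–2 with a larger constant in place of $L$. By Lemma 3, its optimal gain $K_0$ lies within $C\delta$ of $K_1^\star$. A second application of Lemma 1 gives Assumption 2 for $K_0$ and the true fleet. ∎

### D. Proof of Theorem 2

#### 1) Parameters

Put $\vartheta=n/(kH)$, so that $\vartheta<n$. Condition (3) forces $\vartheta>1$ and $k^{1/r}>800$. Let $p$ be the largest even integer not exceeding $k^{1/r}/100$. Then
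$$p\ge8,\qquad p\ge k^{1/r}/200,\qquad rp^r\le k/100 .\tag{8}$$
We use $V=2p(r+2)\le0.06k$ groups of coordinates. Let $d=2s+1$ be the largest odd integer not exceeding $n/V$. Since $n>k$, we have $d\ge14n/k$ and $s\ge\vartheta H$.

The quantity $\chi$ of Lemma 5 is therefore at most $6H^3\vartheta^{2-p}\le6n^3k^{-2}\vartheta^{-p}$. By (3) and (8), $M\le n^{-2}\vartheta^{p/2}$. Hence
$$M\sqrt\chi\le3/k\le0.01 .\tag{9}$$

#### 2) A random fleet

For each level $\ell=0,\dots,r$, take an ordered set $\mathcal E_\ell$ of $p$ *key edges*. A key edge $e$ goes from a vertex $e^-$ to a vertex $e^+$, and all these endpoints are distinct. Add vertices $v_1,\dots,v_{2p}$, which makes $V$ vertices in total.

Assign $d$ state coordinates to each vertex. The block of a matrix *on the edge* $v\to v'$ is the block that maps the coordinates of $v$ to those of $v'$. The matrices $A^{(i)}$ and $K(\kappa)$ below vanish outside the specified blocks, including on any unused coordinates.

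Draw independent Haar keys $G_e\in SO(d)$, and let $\sigma=\delta/4$. Let $\varphi(X)\propto\exp(c_\varphi\operatorname{tr}X)$ be a probability density on $SO(d)$. Choose $c_\varphi$ large enough that $\theta:=\mathbb E_\varphi[\operatorname{tr}X]/d\ge1/2$. The fleet has three kinds of systems.

- **Level 0.** There are $\lfloor M/4\rfloor$ systems in which $A$ has the block $\sigma G_e$ on each $e\in\mathcal E_0$.

- **Level $\ell\ge1$.** For each $e\in\mathcal E_\ell$ there are $\lfloor M/(4pr)\rfloor$ systems of type $e$. Write $\mathcal E_{\ell-1}=\{f_1,\dots,f_p\}$ and consider the two paths
$$e^-\to f_1^-\Rightarrow f_1^+\to f_2^-\Rightarrow f_2^+\to\cdots\to f_p^-\Rightarrow f_p^+\to v_{2p},$$
$$e^-\Rightarrow e^+\to v_1\to v_2\to\cdots\to v_{2p},$$
where $\Rightarrow$ marks key edges. Both have length $2p+1$. Place a rotation on each of the $3p+1$ ordinary edges, and let $A$ have $\sigma$ times that rotation as its block there. Including the keys, the products along the two paths are
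$$Z=O_pG_{f_p}\cdots O_1G_{f_1}O_0,\qquad Y=O'_{2p}\cdots O'_1G_e .$$
Given the keys, draw the $3p+1$ rotations with density $\varphi(Y^\top Z)$ relative to product Haar measure, independently for each system.

- **Remaining systems.** These have $A=0$.

Each vertex has at most one outgoing and two incoming blocks of $A$, so $\|A\|\le\sqrt2\sigma\le\delta/2$. Let $w_0$ be the fraction of level-0 systems and $w$ the fraction of each type $e$. Since $M\ge1/\epsilon\ge k\ge4pr$,
$$\tfrac18\le w_0\le\tfrac14,\qquad\tfrac1{8pr}\le w\le\tfrac1{4pr}.$$

#### 3) A stationary controller that contains every key

Let $\tilde{\mathcal J}=\mathbb E[\bar{\mathcal J}\mid\text{keys}]$. For a vector $\kappa$ with entries $\kappa_e\in[0,\sigma]$, let $K(\kappa)$ have the block $\kappa_eG_e$ on each key edge $e$.

**Lemma 6.** There is a $\kappa$, not depending on the keys, such that $\nabla\tilde{\mathcal J}(K(\kappa))=0$ and $\kappa_e\ge\epsilon^{0.14}$ for all $e\in\mathcal E_r$.

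*Proof.* We first show that $\Gamma=\nabla\tilde{\mathcal J}(K(\kappa))$ is supported on the key edges, and that its block on $e$ is a multiple of $G_e$.

Let $U$ be block diagonal, with a rotation $U_v$ at each vertex and the identity on unused coordinates. Impose only the constraints $U_{e^+}=G_eU_{e^-}G_e^\top$. Conjugation by $U$ fixes $K(\kappa)$. It also preserves the conditional law of each $A^{(i)}$, since it changes $Y^\top Z$ only by a conjugation. Thus $U\Gamma U^\top=\Gamma$.

Averaging over $U$ shows that a block of $\Gamma$ between distinct vertices vanishes unless they are the endpoints of one key edge. Moreover, $G_e^\top\Gamma_{e^+e^-}$ commutes with $SO(d)$, so it is a multiple of the identity.

It remains to exclude diagonal and reversed blocks. For each system, the vertices can be given integer heights so that every block of $A$ and every key edge raises the height by one. This is possible because the two paths have equal length. Then $P_K$ and $\Sigma_K$ preserve height, and the gradient $2(K-P_KF_K)\Sigma_K$ raises it by one. Its diagonal blocks and its blocks on $e^+\to e^-$ therefore vanish.

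Consequently, $\Gamma=0$ as soon as all derivatives of $\tilde{\mathcal J}(K(\kappa))$ with respect to $\kappa$ vanish. To compute them, expand
$$\mathcal J(K)=\sum_{t\ge0}\big(\|F_K^t\|_F^2+\|KF_K^t\|_F^2\big)$$
over directed paths. In a system of type $e$, the two displayed paths are the only distinct paths with the same endpoints. Since $p$ is even, their cross term is
$$-2\sigma^{3p+1}\kappa_e\prod_{f\in\mathcal E_{\ell-1}}\kappa_f\cdot\operatorname{tr}(Y^\top Z),$$
and $\mathbb E\operatorname{tr}(Y^\top Z)=\theta d$. In a level-0 system, each $e\in\mathcal E_0$ contributes $d((\sigma-\kappa_e)^2+\kappa_e^2)$. It follows that
$$\tilde{\mathcal J}(K(\kappa))=\text{const}+d\,\big(\Psi(\kappa)-2\Phi(\kappa)\big),$$
$$\Phi(\kappa)=w_0\sigma\sum_{e\in\mathcal E_0}\kappa_e+w\theta\sigma^{3p+1}\sum_{\ell=1}^r\sum_{e\in\mathcal E_\ell}\kappa_e\prod_{f\in\mathcal E_{\ell-1}}\kappa_f .$$
Here $\Psi$ is the fleet average of the sum of squared path weights, where a path ending with a key edge is counted twice. Neither $\Psi$ nor $\Phi$ depends on the keys.

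The function $\Psi$ is affine in each $\kappa_e^2$. Let $b_e(\kappa)$ be the coefficient of $\kappa_e^2$. The path consisting of $e$ alone gives $b_e\ge2$. All in-degrees and out-degrees are at most two, and all edge weights are at most $\sigma$ in modulus. Summing over the parts of a path before and after $e$ gives $b_e\le2(1-2\sigma^2)^{-2}\le3$.

Stationarity is the system of equations $\kappa_e=\partial_e\Phi(\kappa)/b_e(\kappa)$. On the box $0\le\kappa_e\le\sigma$ we have
$$0\le\partial_e\Phi\le w_0\sigma+w(p+1)\sigma\le\sigma .$$
Brouwer's theorem therefore gives a solution in the box.

For this solution, let $\mu_\ell=\min_{e\in\mathcal E_\ell}\kappa_e$. All terms of $\Phi$ are nonnegative. Using $\delta\le1/100$ and $\sigma\ge\delta^{4/3}$, we get
$$\mu_0\ge\frac\sigma{24}\ge\delta^2,\qquad\mu_\ell\ge\frac{\sigma^{3p+1}}{48pr}\,\mu_{\ell-1}^p\ge\delta^{6pr}\mu_{\ell-1}^p .$$
Iterating and applying (8) gives $\mu_r\ge\delta^{14rp^r}\ge\delta^{0.14k}=\epsilon^{0.14}$. ∎

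#### 4) A good controller must approximate the last key

Let $K^\circ=K(\kappa)$ be given by Lemma 6. For every system, at $K^\circ$ we have $\|F\|\le\delta$, $\|P\|,\|\Sigma\|\le1.01$ and $\|E\|\le2\delta$. Lemma 2 therefore applies. For any $\hat K$, averaging it and using Young's inequality gives
$$\bar{\mathcal J}(\hat K)-\inf\bar{\mathcal J}\ \ge\ \bar{\mathcal J}(\hat K)-\bar{\mathcal J}(K^\circ)\ \ge\ \tfrac14\|\hat K-K^\circ\|_F^2-\|\nabla\bar{\mathcal J}(K^\circ)\|_F^2 .\tag{10}$$

Given the keys, the gradients $\nabla\mathcal J^{(i)}(K^\circ)$ are independent and have squared Frobenius norm at most $n$. Their average has mean zero by Lemma 6. Hence $\mathbb E\|\nabla\bar{\mathcal J}(K^\circ)\|_F^2\le n/M\le n\epsilon$, and
$$\mathbb P\big(\|\nabla\bar{\mathcal J}(K^\circ)\|_F^2>8n\epsilon\big)\le1/8 .\tag{11}$$

#### 5) The last key stays hidden

Fix the seed of the protocol. We give it additional information. It knows the type of every system. In an experiment on a system of level at least one, it also sees each product $Ox_v$ separately, where $O$ is the rotation on the ordinary edge leaving $v$. Since $B=Q=R=I$, these products determine the original observation.

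Let $\mathcal F_j$ be generated by the keys and all observations through round $j$, and let $\mathbb P$ be the law of the construction above.

**Lemma 7.** There is a probability measure $\mathbb Q$ on $\mathcal F_r$, within total variation distance $M\sqrt\chi$ of $\mathbb P$, under which the level-$r$ keys are Haar and independent of all observations.

*Proof.* In this proof, $i$ ranges over the systems of level $\ell_i\ge1$. Let $\mathbb P_0$ be the law in which all their rotations are independent Haar and independent of the keys. The other systems are unchanged. Then
$$d\mathbb P/d\mathbb P_0=\prod_i\varphi(Y_i^\top Z_i).$$

Under $\mathbb P_0$ and given $\mathcal F_j$, the rotations are independent, and each is uniform among the rotations consistent with its recorded products. This follows by induction over the experiments, because each query is determined by earlier observations.

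Define $\Lambda_{i,j}=\mathbb E_0[\varphi(Y_i^\top Z_i)\mid\mathcal F_j]>0$. It depends only on the queries and answers of system $i$ through round $j$, and on the keys of levels $\ell_i-1$ and $\ell_i$. By conditional independence, the density of $\mathbb P$ on $\mathcal F_r$ is $\prod_i\Lambda_{i,r}$. Set
$$\frac{d\mathbb Q}{d\mathbb P_0}=\prod_i\frac{\Lambda_{i,r}}{\Lambda_{i,\ell_i}}=\prod_{j=1}^r\ \prod_{i:\,\ell_i<j}\frac{\Lambda_{i,j}}{\Lambda_{i,j-1}} .$$

We now use staleness. Given $\mathcal F_{j-1}$, the round-$j$ observations of a system depend only on its own matrix. They are therefore independent across systems under $\mathbb P_0$. Each $\Lambda_{i,j}$ is a martingale in $j$, so the $j$-th factor above has conditional mean one. Thus $\mathbb Q$ is a probability measure, and the keys are independent Haar under it. It has two further properties.

(a) *The observations through round $j$ are independent of the keys of levels at least $j$.* Under $\mathbb P_0$, the conditional law of the round-$j$ observations given $\mathcal F_{j-1}$ involves no keys other than those of level 0. The $j$-th factor involves only keys of levels below $j$. The claim follows by induction on $j$.

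(b) *The record of system $i$ through round $\ell_i$ is independent of the keys of levels at least $\ell_i-1$.* By (a), this holds for all observations through round $\ell_i-1$. System $i$ does not appear in the factor for round $\ell_i$. Its own conditional law in that round is therefore the same as under $\mathbb P_0$, and involves no key.

Fix the record in (b). By conjugation invariance,
$$\varphi(Y_i^\top Z_i)=\varphi(SO_pG_{f_p}\cdots O_1G_{f_1}),\qquad S=O_0Y_i^\top .$$
Apply Lemma 5 for each fixed $S$. Then average over the remaining rotations and $G_e$, using Jensen's inequality. This gives $\mathbb E_{\mathbb Q}(\Lambda_{i,\ell_i}-1)^2\le\chi$.

Finally, $d\mathbb P/d\mathbb Q=\prod_i\Lambda_{i,\ell_i}$ on $\mathcal F_r$. The total variation distance is therefore
$$\mathbb E_{\mathbb Q}\Big(1-\prod_i\Lambda_{i,\ell_i}\Big)_+\le\sum_i\mathbb E_{\mathbb Q}(1-\Lambda_{i,\ell_i})_+\le M\sqrt\chi .$$
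Property (a) with $j=r$ completes the proof. ∎

#### 6) Completing the proof

Fix $e\in\mathcal E_r$ and let $\hat K$ be the output. Write its block on $e$ as a scalar multiple of a matrix $W$ with $\|W\|_F=1$. Then
$$\|\hat K-K^\circ\|_F^2\ge\kappa_e^2\big(d-\langle G_e,W\rangle^2\big).$$
Under $\mathbb Q$, the key $G_e$ is independent of $W$, so $\mathbb E_{\mathbb Q}\langle G_e,W\rangle^2=1/d$. By Markov's inequality, Lemma 7 and (9),
$$\mathbb P\big(\|\hat K-K^\circ\|_F^2<\kappa_e^2d/2\big)\le2/d^2+0.01\le1/8 .$$

Combine this with (10), (11), Lemma 6 and $d\ge14n/k$. With probability at least $3/4$,
$$\bar{\mathcal J}(\hat K)-\inf\bar{\mathcal J}\ \ge\ \frac{n\,\epsilon^{0.28}}k-8n\epsilon\ >\ 2n\epsilon ,$$
where the last step uses $\epsilon^{-0.72}\ge100^{0.72k}>10k$. Since $\inf\bar{\mathcal J}\le\bar{\mathcal J}(0)\le2n$, the output is not $\epsilon$-optimal on this event.

This holds for every seed. Averaging over the seed shows that the protocol fails with probability at least $3/4$ on some fixed fleet. ∎

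### E. Proof of Corollaries 1 and 2

Under (4) we have $k\le a\log n$. For large $n$, it follows that $\log(n/\epsilon)\le n$ and $n/(kH)\ge n^{\gamma/2}$. Theorem 1 then gives $M^\star\le n^{Ck^{1/r}}$.

Let $M_1=n^{\gamma k^{1/r}/800-2}$. By Theorem 2, the problem is not solvable for any integer $M\in[n^a,M_1]$. If $M_1\ge2n^a$, this gives $M^\star\ge M_1$. Otherwise $M^\star\ge1>M_1/(2n^a)$. In both cases $M^\star\ge M_1/(2n^a)$, which proves Corollary 1.

For Corollary 2, take $r=\lceil\log_2k\rceil$, so that $k^{1/r}\le2$. Theorem 1 applies for large $b$, and $N=(r-1)\tau+1$ iterations suffice.

Conversely, for $b\ge a$, solvability requires $M>M_1$. This gives $k^{1/r}\le800(b+3)/\gamma$, and hence $r=\Omega(\log k)$. Since $N>(r-1)\tau$, we obtain $N=\Omega(\tau\log k)$ for all $k$ above a constant. ∎
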